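# Certified Centralized Models: Subquadratic Sample Complexity for Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees the central state during training can solve a Dec-POMDP with polynomially many episodes. Zhang, Lu, Garg and Foerster proved that a version of R-MAX is near-optimal in all but $\tilde O(S^2\mathbf A V^5/\epsilon^3)$ episodes, where $S$ counts states, $\mathbf A$ counts joint actions and $V=1/(1-\gamma)$. The factor $S^2\mathbf A$ is the size of the transition table. We show that the table need not be estimated: it is enough to test the predictions of a learned model, which need not be trusted. Given any prior over models, our algorithm is $\epsilon$-optimal in all but
$$\tilde O\left(\frac{V^2}{\epsilon^2}\big(S^{3/2}\mathbf A+L\big)+\frac V\epsilon\sqrt{S^2\mathbf A L}\right)$$
episodes, where $L$ is the description length of the true dynamics under the prior. The algorithm does not know $L$, and the bound is never worse than $\tilde O(S^2\mathbf AV^2/\epsilon^2)$. In the leading term, model complexity is added to the cost of exploration, whereas the usual model-based bounds multiply the two. We prove that all three terms are necessary up to logarithmic factors.

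## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), a team shares a reward but each agent acts on its own observations. The number of joint policies is doubly exponential in the horizon, and planning is NEXP-complete [3]. Learning can still be statistically cheap, because one centralized model of the environment evaluates every joint policy.

Zhang et al. [26] build their method, MARCO, on this observation. Their main theorem concerns a tabular counterpart, Adapted R-MAX. For deterministic observations, it bounds the number of episodes with suboptimality above $2\epsilon$ by
$$O\left(\frac{S\mathbf A\,\big(S+\ln(S\mathbf A/\delta)\big)}{(1-\gamma)^5\epsilon^3}\ln\frac1\delta\right)\tag{1}$$
with probability $1-\delta$.

This bound pays for every entry of the transition table. In multi-agent problems that table is exponentially large in the number of agents, although the dynamics often have a short description. A learned model can exploit such structure. The difficulty is that the learner does not know where the model is right. Our approach rests on the fact that testing a proposed distribution on $S$ outcomes takes about $\sqrt S$ samples, while estimating one takes about $S$.

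**Summary of contributions.**

1. We give Certified R-MAX, which turns any online predictor of transitions into an exploration algorithm for Dec-POMDPs. It executes only decentralized policies and uses an ordinary Dec-POMDP planner.
2. We replace $S^2\mathbf A$ in the leading term by $S^{3/2}\mathbf A$ plus the predictor's total error (Theorem 5.1). For a Bayesian predictor, this error is essentially at most the description length of the dynamics (Corollary 5.2).
3. Even with a useless predictor, the bound improves (1) by a factor $(1-\gamma)^{-3}\epsilon^{-1}$, up to logarithms. It also allows stochastic observations.
4. We prove matching lower bounds (Theorem 5.3). They determine, up to logarithms, the worst-case sample complexity over model classes of each size.

## 2 Related Work

**Learning with access to the state.** Adapted R-MAX extends R-MAX [5] and its analysis in [22]. For POMDPs whose states are revealed after each episode, the closest work is Lee et al. [16]. Our lower bound uses a hidden-bit guessing task similar to theirs. Their stated upper bound has a transition term linear in the number of states, which conflicts with Theorem 5.3; see Section 5. Cai et al. [7] study computationally efficient learning with privileged state information.

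**Model-based RL.** General guarantees for a model class $\mathcal M$ multiply an exploration dimension by $\ln|\mathcal M|$ or by an online estimation error [13, 23]. Here that dimension is $S\mathbf A$, so such bounds stop improving on $S^2\mathbf A$ once $\ln|\mathcal M|\ge S$. We take the online-predictor interface from Foster et al. [13]. Combining Hellinger error with a variance argument to avoid horizon factors is also known [24], and a nearly horizon-free $S^2A$ rate is known for reward-free exploration in MDPs [27]. Contribution 3 rests on these ideas. The main new results are contributions 2 and 4.

**Distribution testing and untrusted models.** The $\sqrt S$ rate for uniformity testing is due to Paninski [20]. Fitting a model and checking it on fresh data underlies adaptive confidence sets [21], testing by learning [1], and learning with imperfect advice [4]. Our statistic is a weighted form of the $\ell_2$ statistics used in [10].

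The closest statistical antecedent is Canonne et al. [8], who show that testing $k$-histograms on $n$ points takes $\tilde\Theta((\sqrt n+k)/\epsilon^2+\sqrt{nk}/\epsilon)$ samples. Our cost per state-action pair has the same three terms, and our hard distributions follow the moment-matching ideas of [6, 8, 9, 17]. What we add is a certificate for an arbitrary predictor that composes along trajectories, with one error budget shared by all state-action pairs. In RL, transition predictions are studied with a generative model in [18], and audits of world models in [14, 28]. The finite-state audit in [28] uses an empirical confidence radius of order $\sqrt{S/n}$.

## 3 Background

### 3.1 Dec-POMDPs

A Dec-POMDP $D$ [19] has $N$ agents, $S$ states, $\mathbf A=A^N$ joint actions and finitely many joint observations. An episode starts with a random state and joint observation $(s_0,\mathbf o_0)$. At each time $t=0,\dots,H-1$, every agent chooses an action from its own action-observation history. The team receives a reward in $[0,1]$, and $(s_{t+1},\mathbf o_{t+1})$ is drawn. The law of the reward and of this pair depends only on $(s_t,\mathbf a_t)$.

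We call $y=(s',\mathbf o')$ an *outcome* and $i=(s,\mathbf a)$ a *row*. Row $i$ has outcome distribution $P_i$ and mean reward $R_i$. The initial distribution is one more row, visited at time $-1$ with reward zero. There are $M=S\mathbf A+1$ rows, all unknown.

Let $\Gamma$ be a known upper bound on the support size of every $P_i$. The supports themselves are unknown. With deterministic observations, as in [26], we take $\Gamma=S$. In general, $S$ times the number of joint observations is a valid choice.

For $\gamma\in(0,1]$, the value of a joint policy is $J_D(\pi)=\mathbb E^\pi\sum_{t<H}\gamma^tr_t$. Put $V=\sum_{t<H}\gamma^t\le\min\{H,1/(1-\gamma)\}$. Our bounds depend on $H$ only through $V$.

### 3.2 Centralized Training

Before each episode, the learner selects a deterministic decentralized joint policy $\pi$, possibly at random. Afterwards it sees the whole trajectory, including the states. The episode is a **mistake** if $J_D(\pi)<\max_{\pi'}J_D(\pi')-\epsilon$, where the maximum is over decentralized policies. As in [26], we bound the number of mistakes over an infinite run.

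### 3.3 Online Model Learning

A *predictor* is shown transitions one at a time. Given the earlier transitions and the current row $i$, it outputs a distribution $\hat p$ and is then shown the outcome. It may, for example, be a neural network trained across all rows.

Let $h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Let $\mathcal E_i$ be the sum of $h^2(P_i,\hat p)$ over all predictions made for row $i$ during the run. The predictor's *total error* is
$$\mathcal E=\sum_i\min\{\mathcal E_i,\Gamma\}.$$
The learner does not know $\mathcal E$, and we assume nothing about it.

## 4 Methods

Fix $\epsilon\in(0,V]$ and $\delta\in(0,1)$. Set
$$\eta=\frac{\epsilon}{25V},\qquad m=\Big\lceil\log_2\frac{6\Gamma V}{\eta^2}\Big\rceil,\qquad \iota=\Big\lceil\ln\frac{12M\Gamma m^2}{\delta}\Big\rceil,\qquad n_j=8\iota2^j\quad(0\le j\le m).$$

### 4.1 Certifying a Centralized Model

We measure the error of a proposed row $q$ by
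$$d(p,q)=\sum_{y:\,p_y+q_y>0}\min\left\{|p_y-q_y|,\ \frac{(p_y-q_y)^2}{\eta(p_y+q_y)}\right\}.\tag{2}$$
The quadratic branch lets small errors be charged to the variance of the return. The linear branch limits the effect of outcomes too rare to test accurately. Algorithm 1 computes an upper confidence bound on $d(p,q)$.

> **Algorithm 1: Certify**
>
> **Input:** a distribution $q$ and $3n$ samples from $p$, where $n=n_j$.
>
> 1. Let $\tilde p$ be the empirical distribution of the first $n$ samples. Set $u_y=q_y+\frac12\tilde p_y\mathbf 1[\tilde p_y\ge8\iota/n]$.
> 2. Split the remaining samples into $8\iota$ pairs of blocks, each block of size $n'=n/(8\iota)$.
> 3. For each $\theta\in\{1,2^{-1},\dots,2^{-2m}\}$, set $\omega_y=1/\max\{\eta u_y,\theta\}$. For each pair of blocks, with empirical distributions $p'$ and $p''$, compute $\sum_y\omega_y(p'_y-q_y)(p''_y-q_y)$. Let $\hat\Psi_\theta$ be a median of these $8\iota$ values.
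> 4. Return $c=\min_\theta\{2\hat\Psi_\theta+2\zeta_\theta+\Gamma\theta\}$, where $\zeta_\theta=\dfrac{10\sqrt\Gamma}{\eta n'}+\dfrac{100}{\theta n'^2}$.

### 4.2 Exploration with Certificates

R-MAX gives maximal reward to every insufficiently visited row. We give an optimistic reward with a probability set by the row's certificate.

**Definition 4.1 (Optimistic Dec-POMDP).** Given $(q_i,\hat R_i,b_i)$ for every row, $\tilde D$ behaves as follows at row $i$. With probability $b_i$ it pays $2V$ and moves to a zero-reward absorbing state. Otherwise it pays $\hat R_i$ and draws the outcome from $q_i$. A payment at the initial row is not discounted. Row $i$ is *known* if $b_i\le\eta/V$.

> **Algorithm 2: Certified R-MAX**
>
> Initialize $b_i=1$, $\hat R_i=1$ and $q_i$ arbitrarily. For the initial row, keep $\hat R_i=0$ throughout.
>
> In each episode, execute an optimal deterministic decentralized policy of $\tilde D$. Then process the episode's transitions in order, skipping any whose row is currently known. For a transition from row $i$:
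>
> 1. Store the predictor's prediction for $i$, then show it the outcome. Store the outcome and reward.
> 2. If row $i$ now has $4n$ stored samples for some $n=n_j$, *update* it:
>    - Average its first $n$ predictions to get $\bar q$. Let $q$ be $\bar q$ conditioned on its $\Gamma$ most likely outcomes.
>    - Run Certify on $q$ and outcomes $n+1,\dots,4n$ to get $c$.
>    - If $c>4(\Gamma+\iota)/(\eta n)$, replace $c$ by that number and $q$ by the empirical distribution of the first $n$ outcomes.
>    - Set $q_i=q$ and $b_i=\min\{1,\,6\max\{c,\iota/(\eta n)\}\}$.
>    - Set $\hat R_i=\min\{1,\bar r+\sqrt{\iota/n}\}$, where $\bar r$ averages the first $n$ rewards.

An update with $j=m$ gives $b_i\le 6\Gamma/(\eta2^m)\le\eta/V$. So each row stores at most $4n_m$ samples, and the planner is needed at most $M(m+1)+1$ times.

## 5 Sample Complexity in Tabular Dec-POMDPs

Below, $C$ denotes a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\ln(S\mathbf A\Gamma V/(\eta\delta))$. All proofs are in the appendices.

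**Theorem 5.1.** For every Dec-POMDP and every predictor, with probability at least $1-\delta$, Certified R-MAX makes at most
$$C\ln\Big(\frac{25V^2}{\epsilon}\Big)\cdot\min\left\{\frac{V^2}{\epsilon^2}M(\Gamma+\iota),\quad \frac{V^2}{\epsilon^2}\big(\iota M\sqrt\Gamma+\mathcal E\big)+\frac V\epsilon\sqrt{\iota M\Gamma\mathcal E}\right\}$$
mistakes.

Take $\Gamma=S$. The first expression already implies a bound of order (1) for $\epsilon<1$ and $\delta\le1/2$. The second is subquadratic when the predictor generalizes. For example, a fixed simulator that is wrong on $r$ unknown rows has $\mathcal E\le rS$.

**Definition 5.1 (Description length).** Let $w$ be a prior on a countable set of models $Q=(Q_i)_i$, and let $\rho=1/(4Mn_m)$. The description length of $D$ is
$$L=\inf\big\{\ln(1/w(Q)):\ Q_i(y)\ge e^{-\rho}P_i(y)\text{ for all }i,y\big\}\in[0,\infty].$$

**Corollary 5.2.** Suppose observations are deterministic, and use the Bayesian posterior mean under $w$ as the predictor. With probability at least $1-2\delta$, the number of mistakes is
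$$\tilde O\left(\min\left\{\frac{V^2}{\epsilon^2}S^2\mathbf A,\quad\frac{V^2}{\epsilon^2}\big(S^{3/2}\mathbf A+L\big)+\frac V\epsilon\sqrt{S^2\mathbf AL}\right\}\right).$$
In particular, it is $\tilde O(S^{3/2}\mathbf AV^2/\epsilon^2)$ whenever $L\le S\mathbf A$.

A uniform prior on a class $\mathcal M$ containing the truth gives $L\le\ln|\mathcal M|$. A single prior on Boolean circuits gives $L=O(G\ln G)$ for every environment whose rows can be sampled by a circuit of size $G$, given the row index and fair random bits. The learner needs neither $G$ nor a promise that such a circuit exists.

To state the lower bound, put
$$F(L)=\frac{V^2}{\epsilon^2}\Big(S\mathbf A\min\{L,\sqrt S\}+L\Big)+\frac V\epsilon\sqrt{S^2\mathbf AL}.$$

**Theorem 5.3.** Let $N\ge1$, $A\ge2$, $S\ge C$, $V\ge C\ln S$ and $0<\epsilon\le V/(C\ln S)$. Consider Dec-POMDPs with these parameters and deterministic observations.

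**(a)** Let $2\ln(S\mathbf A)\le L\le S^2\mathbf A$. There are a class $\mathcal M$ of at most $e^L$ Dec-POMDPs, differing only in their transitions, and an integer $T\ge F(L)/(C\ln^4S)$ with the following property. Every learner, even one that knows $\mathcal M$, makes at least $T/2$ mistakes in its first $T$ episodes on some member of $\mathcal M$, with probability at least $0.8$.

**(b)** There is one Dec-POMDP $D_0$ with the following property. Suppose a learner makes finitely many mistakes with probability at least $0.9$ on every Dec-POMDP with these parameters. Then on $D_0$ it makes at least $S^{3/2}\mathbf AV^2/(C\epsilon^2)$ mistakes with probability at least $0.6$.

Part (b) shows that the $S^{3/2}\mathbf A$ term is unavoidable even when an untrusted predictor is exactly right.

A learner that is promised $D\in\mathcal M$ can skip the test and obtain the usual product bound $\tilde O(S\mathbf ALV^2/\epsilon^2)$; see Remark A.7. Together with Corollary 5.2 and part (a), this makes $F(L)$ the worst-case rate over classes of size $e^L$, up to logarithms. Its coefficient of $V^2/\epsilon^2$ has three regimes.

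| Range of $L$ | Better of product and tabular bounds | Optimal coefficient |
|---|---|---|
| $L\le\sqrt S$ | $S\mathbf AL$ | $S\mathbf AL$ |
| $\sqrt S\le L\le S^{3/2}\mathbf A$ | $S\mathbf A\min\{L,S\}$ | $S^{3/2}\mathbf A$ |
| $S^{3/2}\mathbf A\le L\le S^2\mathbf A$ | $S^2\mathbf A$ | $L$ |

**Comparison with Lee et al.** Theorem 4.2 of [16] states regret $\tilde O(\sqrt{(SYH^5+SAH^4)T})$ for one agent with $Y$ observations, omitting lower-order terms. Take $N=1$, $\gamma=1$, $H=\lceil C\ln S\rceil$, $A=S$ and $L=S^3$ in Theorem 5.3(a), with $\epsilon$ a small inverse polynomial in $S$. Our instances have $Y\le S$ and force regret $\tilde\Omega(\sqrt{S^3T})$, while that statement gives $\tilde O(\sqrt{S^2T})$. So the stated rate cannot hold in general with lower-order terms polynomial in the problem size. We have not traced the discrepancy to a step of their proof.

## 6 Conclusion and Future Work

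Testing a centralized model reduces the cost of exploring a Dec-POMDP from $S^2\mathbf A$ to $S^{3/2}\mathbf A$ plus the cost of learning the model, together with a cross term of order $1/\epsilon$. The guarantee needs no assumption on the model, and each term is necessary up to logarithms.

The results have two main limitations. First, they are statistical: planning remains NEXP-hard, and a Bayesian predictor over a rich class may be intractable. Second, the lower bounds cover $\Gamma=S$ and effective horizons at least logarithmic in $S$. It remains open to remove the logarithmic gaps, and to find the optimal rate for each individual model class.

## Appendix A. Theoretical Results

### A.1 Setting

We realize the environment by giving each row an independent infinite i.i.d. list of outcome-reward pairs. The $v$-th visit to a row reads the $v$-th entry of its list. Known rows stay known, so a row's stored samples form an initial segment of its list. All internal randomness is drawn in advance.

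### A.2 Notation

Write $pg=\sum_yp_yg_y$ and $\Delta_y=p_y-q_y$. Since $\Delta_y^2\le2(p_y+q_y)(\sqrt{p_y}-\sqrt{q_y})^2$,
$$\sum_y\frac{\Delta_y^2}{p_y+q_y}\le2h^2(p,q),\qquad\text{so}\qquad d(p,q)\le\frac{2h^2(p,q)}\eta.\tag{3}$$

Call $\tilde D$ *valid* if every row satisfies
$$b_i\ge\min\{1,6d(P_i,q_i)\},\qquad R_i\le\hat R_i\le R_i+\eta+b_i.\tag{4}$$

For an episode visiting rows $i_{-1},i_0,\dots,i_{H-1}$, define its *exploration cost*
$$X=\min\Big\{1,\ \sum_{t=-1}^{H-1}b_{i_t}\mathbf 1[i_t\text{ is not known}]\Big\},$$
using the model in force at the start of the episode.

We use Ville's inequality (see [15]): a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### A.3 Basic Lemmas and Definitions

**Lemma A.1 (Change of measure).** If $|g_y|\le1$ for all $y$, then $|pg-qg|\le\eta\,p(g^2)+d(p,q)$.

*Proof.* It suffices to bound $|\Delta_yg_y|-\eta p_yg_y^2$ by both entries of the minimum in (2). It is at most $|\Delta_y|$. If $q_y\le3p_y$, maximizing over $g_y$ bounds it by $\Delta_y^2/(4\eta p_y)\le\Delta_y^2/(\eta(p_y+q_y))$. If $q_y>3p_y$, then $|\Delta_y|\ge(p_y+q_y)/2\ge\eta(p_y+q_y)$, so the first entry is the smaller one. ∎

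**Lemma A.2 (Simulation).** If $\tilde D$ is valid, then every deterministic joint policy $\pi$ satisfies
$$J_D(\pi)-6\eta V\ \le\ J_{\tilde D}(\pi)\ \le\ J_D(\pi)+15\eta V+4V\,\mathbb E_D^\pi X.$$

*Proof.* Divide all rewards by $3V$. Fix a full history, including states. Together with $\pi$ it determines the next row $i$. Write $p=P_i$, $q=q_i$, $b=b_i$, $d=d(p,q)$, $r=R_i/(3V)$ and $\hat r=\hat R_i/(3V)$. Let $\gamma_i=1$ for the initial row and $\gamma_i=\gamma$ otherwise.

Let $W$ and $U$ be the values-to-go in $D$ and $\tilde D$. Let $W'$ and $U'$ be those after the next outcome, which are zero at the end of the episode. With $\bar u=qU'$ and $x=\hat r+\gamma_i\bar u$,
$$W=r+\gamma_i\,pW',\qquad U=\tfrac23b+(1-b)x.$$
Ordinary rewards contribute at most $1/3$, and the payment $2/3$ occurs at most once. Hence $W\in[0,1/3]$ and $U,x\in[0,1]$. By (4), $(1-b)d\le b/6$.

Define $f_\pm(z)=z\pm2\eta z(2-z)$ on $[0,1]$. Both functions vanish at zero and differ from $z$ by at most $2\eta$. The function $f_+$ is concave with slope in $[1,2]$, and $f_-$ is convex with slope in $[0,1]$. Therefore
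$$\hat r+\gamma_if_+(\bar u)\le f_+(x),\qquad f_-(x)\le\hat r+\gamma_if_-(\bar u).\tag{5}$$

Put $g=U'-\bar u$. Then $qg=0$, so Lemma A.1 gives $|pg|\le\eta p(g^2)+d$. The exact expansion
$$pf_\pm(U')=f_\pm(\bar u)+f'_\pm(\bar u)\,pg\mp2\eta\,p(g^2)$$
now yields
$$pf_+(U')\le f_+(\bar u)+2d,\qquad f_-(\bar u)\le pf_-(U')+2d.\tag{6}$$

*Left inequality.* We show $W\le f_+(U)$ by backward induction. The induction hypothesis, $r\le\hat r$, (6) and (5) give $W\le f_+(x)+2d$. Averaging this with $W\le1/3$,
$$W\le\tfrac b3+(1-b)\big(f_+(x)+2d\big)\le\tfrac23b+(1-b)f_+(x)\le f_+(U).$$
The last step uses $2/3\le f_+(2/3)$ and concavity. At the empty history, $W\le U+2\eta$.

*Right inequality.* Convexity, (5) and (6) give
$$f_-(U)\le\tfrac23b+(1-b)\big(\hat r+\gamma_i\,pf_-(U')+2d\big)\le b+\hat r+(1-b)\gamma_i\,pf_-(U').$$
Outside the initial row, (4) gives $\hat r\le r+\eta/(3V)+b/3$. Unrolling from the empty history under the true dynamics,
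$$f_-(U)\le W+\frac\eta3+\frac43\,\mathbb E_D^\pi\sum_{t=-1}^{H-1}\gamma^{\max\{t,0\}}\,b_{i_t}\prod_{t'<t}(1-b_{i_{t'}}).$$
Known rows contribute at most $(V+1)\eta/V\le2\eta$ to the sum. The other rows contribute at most $X$, because the whole sum is at most $1$. Thus $U\le f_-(U)+2\eta\le W+5\eta+\frac43\mathbb EX$. Multiplying by $3V$ proves both claims. ∎

**Lemma A.3 (Certificate).** Let $p$ and $q$ each have support size at most $\Gamma$, and let $K=nh^2(p,q)$. With probability at least $1-(2\Gamma+2m+1)e^{-\iota}$, the output of Certify satisfies
$$d(p,q)\le c\le\frac Cn\left(\frac{K+\iota\sqrt\Gamma}\eta+\sqrt{\iota\Gamma K}\right).$$

*Proof.* *Step 1: the weights.* The binomial moment generating function gives $\mathbb Ee^{-n\tilde p_y}\le e^{-np_y/2}$ and $\mathbb Ee^{n\tilde p_y/2}\le e^{3np_y/4}$. Apply Markov's inequality and a union bound over the support of $p$. Except with probability $2\Gamma e^{-\iota}$,
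$$\tfrac12p_y-\iota/n\le\tilde p_y\le\tfrac32p_y+2\iota/n\quad\text{for all }y.$$
Fix such a $\tilde p$. If $\tilde p_y\ge8\iota/n$, then $\tilde p_y\le2p_y$ and $p_y\le2\tilde p_y+2\iota/n$. Otherwise $p_y\le18\iota/n$. In both cases,
$$q_y\le u_y\le p_y+q_y\le4u_y+18\iota/n.\tag{7}$$

*Step 2: the quantity being estimated.* Fix $\theta$ and put $\Psi=\sum_y\omega_y\Delta_y^2$. If $\eta u_y\ge\theta$, the quadratic entry of (2) is at most $\omega_y\Delta_y^2$ by (7). Otherwise $|\Delta_y|\le\Delta_y^2/\theta+\theta/4=\omega_y\Delta_y^2+\theta/4$. At most $2\Gamma$ outcomes contribute, so
$$d(p,q)\le\Psi+\Gamma\theta.\tag{8}$$
Also, (7) gives $\omega_y(p_y+q_y)\le4/\eta+18\iota/(n\theta)$. By (3),
$$\Psi\le\frac{8K}{\eta n}+\frac{36\iota K}{\theta n^2}.\tag{9}$$

*Step 3: concentration.* For one pair of blocks, write $p'=p+\xi'$ and $p''=p+\xi''$. Its statistic equals
$$\Psi+\sum_y\omega_y\Delta_y\xi'_y+\sum_y\omega_y\Delta_y\xi''_y+\sum_y\omega_y\xi'_y\xi''_y.$$
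The three random terms are centered and pairwise uncorrelated. For a fixed vector $a$, we have $\operatorname{Var}(\sum_ya_y\xi'_y)\le\sum_ya_y^2p_y/n'$.

Put $\sigma^2=\sum_y\omega_y^2p_y^2$. Since $\omega_yp_y\le\sigma$, each linear term has variance at most $\Psi\sigma/n'$. Conditioning on $\xi'$, the last term has variance at most $\mathbb E\sum_y\omega_y^2\xi_y'^2p_y/n'\le\sigma^2/n'^2$. By Chebyshev's inequality, with probability at least $3/4$ the statistic differs from $\Psi$ by at most
$$2\sqrt{2\Psi\sigma/n'}+2\sigma/n'\le\Psi/4+10\sigma/n'.$$

Since $p=q+\Delta$, $\omega_yq_y\le1/\eta$ and $\omega_y\le1/\theta$, the triangle inequality gives $\sigma\le\sqrt\Gamma/\eta+\sqrt{\Psi/\theta}$. Moreover $10\sqrt{\Psi/\theta}/n'\le\Psi/4+100/(\theta n'^2)$. So the deviation is at most $\Psi/2+\zeta_\theta$.

By Hoeffding's inequality, the median of $8\iota$ independent copies obeys this bound except with probability $e^{-\iota}$. A union bound over the $2m+1$ values of $\theta$ gives, for all of them,
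$$\Psi\le2\hat\Psi_\theta+2\zeta_\theta\le3\Psi+4\zeta_\theta.\tag{10}$$

*Step 4: conclusion.* Equations (8) and (10) give $d(p,q)\le c$. Equations (9) and (10) give, for each grid value $\theta$,
$$c=O\left(\frac{K+\iota\sqrt\Gamma}{\eta n}+\frac{\iota(K+\iota)}{\theta n^2}+\Gamma\theta\right).$$
Let $\theta^*=n^{-1}\sqrt{\iota(K+\iota)/\Gamma}$. Since $K\le2n$ and $\iota\le n/8$, we have $\theta^*\le1$. Also $\theta^*\ge1/(8\cdot2^m\sqrt\Gamma)\ge2^{-2m}$. Choose a grid value in $[\theta^*,2\theta^*]$, and use $\sqrt{\iota\Gamma(K+\iota)}\le\sqrt{\iota\Gamma K}+\iota\sqrt\Gamma$. ∎

**Lemma A.4 (Candidate error).** The distribution $q$ passed to Certify for row $i$ satisfies $nh^2(P_i,q)\le4\mathcal E_i$.

*Proof.* Convexity gives $h^2(P_i,\bar q)\le\mathcal E_i/n$. Let $I$ be the set of the $\Gamma$ most likely outcomes under $\bar q$. By Cauchy–Schwarz,
$$\sum_y\sqrt{P_i(y)\bar q_y}\le\sqrt{\bar q(\operatorname{supp}P_i)}\le\sqrt{\bar q(I)}.$$
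Hence $h^2(\bar q,q)=2-2\sqrt{\bar q(I)}\le h^2(P_i,\bar q)$. The triangle inequality for $h$ finishes the proof. ∎

**Lemma A.5 (Good event).** With probability at least $1-\delta/2$, the model $\tilde D$ is always valid, and every update of row $i$ with $n=n_j$ gives $b_i\le\beta_i/n_j$, where
$$\beta_i=C\min\left\{\frac{\Gamma+\iota}\eta,\ \frac{\mathcal E_i+\iota\sqrt\Gamma}\eta+\sqrt{\iota\Gamma\mathcal E_i}\right\}\ge n_0.$$

*Proof.* Fix $i$ and $n=n_j$. The predictor sees transitions in chronological order. Whether it makes $n$ predictions for row $i$, and what they are, therefore depends only on the other rows' lists, the internal randomness, and the first $n$ entries of list $i$. If it never makes that many, define $q$ to be an arbitrary point mass. Entries $n+1,\dots,4n$ are independent of $q$, so Lemma A.3 applies conditionally on $q$.

Let $p^{\rm emp}$ be the empirical distribution of the first $n$ outcomes. Agrawal [2, Theorem I.3] shows that, for support size at most $\Gamma$ and $0\le t<n$,
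$$\mathbb E\exp\big(t\,\mathrm{KL}(p^{\rm emp}\|P_i)\big)\le(1-t/n)^{-(\Gamma-1)}.$$
Take $t=n/2$, and use $h^2\le\mathrm{KL}$ and (3). Except with probability $e^{-\iota}$, we get $d(P_i,p^{\rm emp})\le4(\Gamma+\iota)/(\eta n)$.

By Hoeffding's inequality, $|\bar r-R_i|\le\sqrt{\iota/n}$ except with probability $e^{-\iota}$. In that case
$$0\le\hat R_i-R_i\le\min\{1,2\sqrt{\iota/n}\}\le\min\{1,\eta+\iota/(\eta n)\}\le\eta+b_i.$$

The total failure probability is at most $M(m+1)(2\Gamma+2m+3)e^{-\iota}\le6M\Gamma m^2e^{-\iota}\le\delta/2$. Outside these failures, the initial values and all updates satisfy (4). The bound on $b_i$ follows from Lemmas A.3 and A.4, because the algorithm keeps the smaller of its two certificates. ∎

**Lemma A.6 (Bayesian prediction).** With probability at least $1-\delta$, the posterior-mean predictor satisfies $\sum_i\mathcal E_i\le L+1+2\ln(1/\delta)$.

*Proof.* This is the standard mixture argument [13, 25]. Assume $L<\infty$. Index the processed transitions by $t$, with rows $i_t$, predictions $\hat p_t$ and outcomes $y_t$. Put $h_t^2=h^2(P_{i_t},\hat p_t)$.

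The conditional mean of $\sqrt{\hat p_t(y_t)/P_{i_t}(y_t)}$ is $1-h_t^2/2\le e^{-h_t^2/2}$. So the running product of $e^{h_t^2/2}\sqrt{\hat p_t(y_t)/P_{i_t}(y_t)}$ is a nonnegative supermartingale. With probability at least $1-\delta$,
$$\sum_th_t^2\le\ln\prod_t\frac{P_{i_t}(y_t)}{\hat p_t(y_t)}+2\ln\frac1\delta.$$
There are at most $1/\rho$ predictions. For any $Q$ admissible in Definition 5.1,
$$\prod_t\hat p_t(y_t)=\sum_{Q'}w(Q')\prod_tQ'_{i_t}(y_t)\ge w(Q)\,e^{-1}\prod_tP_{i_t}(y_t).$$
Substitute and take the infimum over $Q$. ∎

### A.4 Sample Complexity Analysis

**Proof of Theorem 5.1.** Let $\pi_k$ and $X_k$ be the policy and exploration cost of episode $k$. Let $\bar X_k$ be the conditional mean of $X_k$ given the past. Work on the event of Lemma A.5.

Apply the left inequality of Lemma A.2 to an optimal policy of $D$, and the right inequality to $\pi_k$. Since $\pi_k$ is optimal in $\tilde D$,
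$$\max_\pi J_D(\pi)-J_D(\pi_k)\le21\eta V+4V\bar X_k.$$
As $\epsilon=25\eta V$, every mistake has $\bar X_k>\eta$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the running product of $\exp(\bar X_k/2-X_k)$ is a supermartingale. Except with further probability $\delta/2$, therefore,
$$\eta\cdot\#\{\text{mistakes}\}\le\sum_k\bar X_k\le2\sum_kX_k+2\ln(2/\delta).\tag{11}$$

At most $M(m+1)$ episodes trigger an update, and each has $X_k\le1$. In any other episode, consider a visit to a row $i$ that is not known, and suppose it is the $v$-th visit to $i$ overall. Either $v<4n_0$, or the row's last update used an $n_j$ with $v<8n_j$. In both cases
$$\eta/V<b_i\le\min\{1,8\beta_i/v\}.$$
In particular $v<8\beta_iV/\eta$. All such visits to row $i$ contribute at most
$$\int_0^{8\beta_iV/\eta}\min\{1,8\beta_i/v\}\,dv=8\beta_i\big(1+\ln(V/\eta)\big).$$
We have $m+1=O(\iota\ln(V/\eta))$ and $\beta_i\ge\iota\ge\ln(2/\delta)$. So (11) gives
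$$\#\{\text{mistakes}\}=O\Big(\frac{\ln(V/\eta)}\eta\sum_i\beta_i\Big).\tag{12}$$

The first entry in the definition of $\beta_i$ gives the first bound of the theorem. For the second, use the first entry on rows with $\mathcal E_i>\Gamma$ and the second entry on all others. Cauchy–Schwarz then gives
$$\sum_i\beta_i=O\left(\frac{\mathcal E+\iota M\sqrt\Gamma}\eta+\sqrt{\iota M\Gamma\mathcal E}\right).$$
Substituting into (12) completes the proof. ∎

**Proof of Corollary 5.2.** By Lemma A.6, $\mathcal E\le L+3\iota$ with probability at least $1-\delta$. Substitute this into Theorem 5.1 with $\Gamma=S$. ∎

**Remark A.7 (A trusted class).** Suppose the learner is promised $D\in\mathcal M$ with $\ln|\mathcal M|\le L$. Use the uniform prior, and replace the output of Certify by $8(L+3\iota)/(\eta n)$. By (3) and Lemmas A.4 and A.6, all these certificates are valid with probability at least $1-\delta$. Then (12) holds with $\beta_i=O((L+\iota)/\eta)$, which gives $\tilde O(S\mathbf A(L+1)V^2/\epsilon^2)$ mistakes.

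## Appendix B. Lower Bounds

Put $\alpha=\epsilon/V\le1/(C\ln S)$, $Y_0=\lfloor S/5\rfloor$ and $\kappa=2\lceil\ln S\rceil$. Throughout, $S$ is larger than an absolute constant, and $\lesssim$ and $\gtrsim$ hide absolute constants.

### B.1 Environments

As in standard lower bounds for MDPs [12], agent 1 first steers deterministically through a binary tree. The tree has $2^\ell\in(S/8,S/4]$ leaves. An *arm* is a leaf together with a joint action. One arm is set aside as a *spare*, leaving $B=2^\ell\mathbf A-1\ge S\mathbf A/9$ ordinary arms.

Each arm has a distribution $p$ on signal states $(z,\pm)$ with $z\in[Y_0]$. All agents observe the state, except for the sign of a signal state. At a signal state, agent 1 guesses the sign. A correct guess leads to an absorbing state with reward $1$, and an incorrect guess to one with reward $0$. All other rewards are zero. This uses at most $S/2+2S/5+2\le S$ states, and the remaining states are unreachable.

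Define
$$\operatorname{adv}(p)=\sum_z|p(z,+)-p(z,-)|.$$
A deterministic policy pulls one arm. The best value attainable with an arm $p$ is $V'(1+\operatorname{adv}(p))/2$, where $V'=\sum_{t=\ell+2}^{H-1}\gamma^t\ge V-\ell-2\ge V/2$. So pulling an arm whose advantage is at least $5\alpha$ below the best is a mistake.

### B.2 Basic Lemmas and Definitions

**Definition B.1 (Hard pair).** Two finitely supported priors $\nu_0,\nu_1$ on arm distributions are *$n$-hard* if both of the following hold.

- Every $p_0\in\operatorname{supp}\nu_0$ and $p_1\in\operatorname{supp}\nu_1$ satisfy $\operatorname{adv}(p_1)\ge\operatorname{adv}(p_0)+10\alpha$.
- The mixtures $\mathbb E_{\nu_0}p^{\otimes n}$ and $\mathbb E_{\nu_1}p^{\otimes n}$ are within total variation distance $0.1$.

**Lemma B.1 (Poissonization).** Let $n\ge100$. For $a\in\{0,1\}$, let $x^a$ be a random nonnegative vector on the signal states, taking finitely many values. Let $G_a$ be an event of probability at least $0.98$. Suppose that:

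- the laws of the conditionally independent Poisson counts with means $x^0$ and $x^1$ are within total variation distance $0.02$;
- $\|x^a\|_1\ge2n$ on $G_a$;
- the advantage of $x^1/\|x^1\|_1$ on $G_1$ always exceeds that of $x^0/\|x^0\|_1$ on $G_0$ by at least $10\alpha$.

Then the laws $\nu_a$ of $x^a/\|x^a\|_1$ given $G_a$ are $n$-hard.

*Proof.* Conditioning on $G_a$ changes each count law by at most $0.02$. List the Poisson points in random order and keep the first $n$. Given $x^a$ and at least $n$ points, these are i.i.d. from $x^a/\|x^a\|_1$. On $G_a$, Chebyshev's inequality bounds the probability of fewer than $n$ points by $2/n\le0.02$. The five errors sum to at most $0.1$. ∎

We also use one identity. Let $\mathcal L_t$ be the likelihood ratio of two independent Poisson counts with means $(\lambda(1+t),\lambda(1-t))$ against means $(\lambda,\lambda)$. For counts $(v_+,v_-)$ it equals $(1+t)^{v_+}(1-t)^{v_-}$. Under means $(\lambda,\lambda)$,
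$$\mathbb E[\mathcal L_t\mathcal L_{t'}]=e^{2\lambda tt'}.\tag{13}$$

In the next three lemmas only the signals $z\le Y$ receive mass. In each, $n\ge100$ once the absolute constants are large enough.

**Lemma B.2 (Cost of testing).** For every integer $Y\le Y_0$ above an absolute constant, there is an $n$-hard pair with $n\gtrsim\sqrt Y/\alpha^2$. Its prior $\nu_0$ is a point mass of advantage $0$, and $|\operatorname{supp}\nu_1|\le\lceil e^{\sqrt Y}\rceil$.

*Proof.* We subsample Paninski's family [20]. Put $\Delta=10\alpha$, and choose $\lambda$ with $2\lambda\Delta^2=0.01/\sqrt Y$. Let $x^0_{z,\pm}=\lambda$ and $x^1_{z,\pm}=\lambda(1\pm\Delta\xi_z)$, where $\xi$ is uniform on a list of $\lceil e^{\sqrt Y}\rceil$ sign vectors.

By (13), one plus the $\chi^2$ divergence between the count laws is the average of $\exp(2\lambda\Delta^2\langle\xi,\xi'\rangle)$ over pairs from the list. For a list of independent uniform sign vectors, the expectation of this average is at most
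$$\cosh(0.01/\sqrt Y)^Y+e^{-0.99\sqrt Y}\le1.001.$$
Fix a list attaining this bound. The total variation distance is then at most $\frac12\sqrt{0.001}<0.02$. The advantages are $0$ and $\Delta$, and both masses are $2\lambda Y$. Apply Lemma B.1 with $n=\lfloor\lambda Y\rfloor$. ∎

**Lemma B.3 (Cost of learning).** For every integer $k\in[\sqrt S,Y_0]$, there is an $n$-hard pair with $n\gtrsim k/(\alpha^2\ln^2S)$ whose supports each have size at most $S^k$.

*Proof.* By [6, Lemma 1] and Bernstein's estimate quoted there, for even $\kappa$ there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $\kappa$ and
$$\int|t|\,d\mu_1-\int|t|\,d\mu_0\ge c_0/\kappa,$$
where $c_0>0$ is absolute. By Carathéodory's theorem, applied to $(t,\dots,t^\kappa,|t|)$, each may be taken to have at most $\kappa+2\le S$ atoms.

Put $Y=k$, $\Delta=20\alpha\kappa/c_0\le1$ and $\lambda=1/(2\Delta^2)$. Let $x^a_{z,\pm}=\lambda(1\pm\Delta t_z)$, with the $t_z$ i.i.d. from $\mu_a$. By Cauchy–Schwarz and (13), the squared $\ell_1$ distance between the count laws at one $z$ is at most
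$$\sum_{r\ge0}\frac1{r!}\Big(\int t^r\,d(\mu_1-\mu_0)\Big)^2\le\sum_{r>\kappa}\frac4{r!}\le\frac4{\kappa!}.$$
The full count laws are therefore within total variation distance $S/\sqrt{\kappa!}\le0.02$.

The advantage is $\Delta Y^{-1}\sum_z|t_z|$. Let $G_a$ be the event that it lies within $\Delta c_0/(4\kappa)$ of its mean. By Chebyshev's inequality, $G_a$ fails with probability at most $16\kappa^2/(c_0^2Y)\le0.02$. On these events the advantages differ by at least $\Delta c_0/(2\kappa)=10\alpha$. Apply Lemma B.1 with $n=\lfloor\lambda Y\rfloor$. ∎

**Lemma B.4 (Cross term).** For every integer $k$ with $1\le k\le\alpha^2S/\ln^2S$, there is an $n$-hard pair with
$$n\gtrsim\frac{\sqrt{Sk}}{\alpha\ln^2S},\qquad|\operatorname{supp}\nu_0|\le S^{2k},\qquad|\operatorname{supp}\nu_1|\le2^{Y_0}S^{2k}.$$

*Proof.* A few heavy signals will mask a bias in many light ones, as in [8]. Put
$$Y=Y_0,\qquad\Delta=20\alpha,\qquad\lambda=\frac{\sqrt{k/Y}}{20\kappa^2\Delta}.$$
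Since $\sqrt{k/Y}\le3\alpha/\ln S$ and $\alpha\le1/(C\ln S)$,
$$\lambda\le\tfrac12,\qquad \frac{k}{\lambda\Delta Y}=20\kappa^2\sqrt{k/Y}\le\frac1{100}.\tag{14}$$

*Matching moments.* Let $v_0=(\lambda,\lambda)$ and $v_\pm=(\lambda\pm\lambda\Delta,\lambda\mp\lambda\Delta)$. On polynomials of total degree at most $\kappa$, define
$$\Phi f=\tfrac12f(v_+)+\tfrac12f(v_-)-f(v_0).$$
Markov's polynomial inequality [11] states that $\|f'\|_\infty\le2\kappa^2\|f\|_\infty$ on $[0,1]$ for degree at most $\kappa$. Applied in each coordinate, it gives $\|(\partial_1-\partial_2)^2f\|_\infty\le16\kappa^4\|f\|_\infty$ on $[0,1]^2$. By Taylor's theorem, $|\Phi f|\le8\kappa^4\lambda^2\Delta^2\|f\|_\infty$.

By the Hahn–Banach and Riesz theorems, $\Phi$ is represented by a signed measure $\mu^+-\mu^-$ on $[0,1]^2$ of norm at most $8\kappa^4\lambda^2\Delta^2$. Since $\Phi1=0$, its two parts have the same mass
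$$\varrho\le4\kappa^4\lambda^2\Delta^2=k/(100Y).$$
By Carathéodory's theorem, we may take each part to have at most $(\kappa+1)^2$ atoms. The probability measures
$$\mu_0=\frac{\delta_{v_0}+\mu^+}{1+\varrho},\qquad\mu_1=\frac{\frac12\delta_{v_+}+\frac12\delta_{v_-}+\mu^-}{1+\varrho}$$
then have equal moments up to total degree $\kappa$. Draw the pairs $(x^a_{z,+},x^a_{z,-})$ i.i.d. from $\mu_a$.

*Indistinguishability.* Expand the exponentials in the Poisson probabilities $e^{-x_+-x_-}x_+^rx_-^s/(r!s!)$. Moments of $\mu_0$ and $\mu_1$ differ by at most $1$. So the $\ell_1$ distance between the count laws at one $z$ is at most
$$\sum_{r+s+r'+s'>\kappa}\frac1{r!\,s!\,r'!\,s'!}=\sum_{u>\kappa}\frac{4^u}{u!}\le\frac{0.02}Y.$$

*Separation.* Call $z$ exceptional if its pair was drawn from the component $\mu^\pm$. Let $G_a$ be the event that at most $k$ signals are exceptional. Their expected number is at most $k/100$, so $G_a$ has probability at least $0.99$.

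On $G_a$, (14) gives
$$1.98\lambda Y\le2\lambda(Y-k)\le\|x^a\|_1\le2\lambda Y+2k\le2.02\lambda Y.$$
On $G_0$ the advantage is at most $k/(1.98\lambda Y)\le0.01\Delta$. On $G_1$ it is at least $2\lambda\Delta(Y-k)/(2.02\lambda Y)\ge0.98\Delta$. Apply Lemma B.1 with $n=\lfloor\lambda Y/2\rfloor$.

*Support sizes.* The exceptional signals and their values can be chosen in at most $(1+Y(\kappa+1)^2)^k\le S^{2k}$ ways. Under $\nu_1$, the other signals contribute a further factor of at most $2^Y$. ∎

### B.3 Sample Complexity Analysis

Fix an $n$-hard pair, a distribution for the spare arm, and a learner. Under $\mathbb P_0$, draw all ordinary arms independently from $\nu_0$. Under $\mathbb P_j$, draw arm $j$ from $\nu_1$ instead. Let $N_j(T)$ count pulls of arm $j$ in the first $T\le\infty$ episodes.

Couple the two runs so that the learner's randomness and all other arms' sample lists agree. The first $n$ samples of arm $j$ can be made to agree with probability at least $0.9$. These data determine whether $N_j(T)>n$, so
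$$\big|\mathbb P_j(N_j(T)>n)-\mathbb P_0(N_j(T)>n)\big|\le0.1.\tag{15}$$

**Proof of Theorem 5.3(a).** Give the spare arm advantage $0$. Let $\mathcal M$ consist of all instances with one ordinary arm in $\operatorname{supp}\nu_1$ and the others in $\operatorname{supp}\nu_0$. Then
$$|\mathcal M|\le B\,|\operatorname{supp}\nu_0|^{B-1}\,|\operatorname{supp}\nu_1|.\tag{16}$$

Put $T=\lfloor Bn/10\rfloor$. At most $B/10$ arms can be pulled more than $n$ times in $T$ episodes, so some $j$ has $\mathbb P_0(N_j(T)>n)\le0.1$. By (15), $\mathbb P_j(N_j(T)\le n)\ge0.8$. Under $\mathbb P_j$, every pull of another arm is a mistake. By averaging, some member of $\mathcal M$ forces $T-n\ge T/2$ mistakes with probability at least $0.8$.

It remains to choose the pair. Put $k=\lfloor L/(3B\ln S)\rfloor$, so $k\le3S/\ln S\le Y_0$. Put $L_*=\min\{L,\sqrt S\}$. By (16), each of the following choices has $\ln|\mathcal M|\le L$.

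1. Lemma B.2 with $Y=\min\{Y_0,\lfloor L^2/9\rfloor\}$ gives $n\gtrsim L_*/\alpha^2$. Here $\ln|\mathcal M|\le\ln B+L/3+1\le L$.
2. If $k\ge\sqrt S$, Lemma B.3 gives $n\gtrsim k/(\alpha^2\ln^2S)$. Here $\ln|\mathcal M|\le\ln B+Bk\ln S\le L$.
3. If $1\le k\le\alpha^2S/\ln^2S$, Lemma B.4 gives $n\gtrsim\sqrt{Sk}/(\alpha\ln^2S)$. Here $\ln|\mathcal M|\le\ln B+2Bk\ln S+Y_0\le L$.

If $k\ge1$ then $L_*=\sqrt S$, so choice 1 gives $n\gtrsim k/\alpha^2$ when $1\le k<\sqrt S$. If $k>\alpha^2S/\ln^2S$, then $\sqrt{Sk}/\alpha\le k\ln S/\alpha^2$. The best available choice therefore satisfies
$$n\gtrsim\frac1{\ln^3S}\left(\frac{L_*+k}{\alpha^2}+\frac{\sqrt{Sk}}\alpha\right).$$

On the other hand, $S\mathbf A\le9B$ and $L\le3B(k+1)\ln S$ give
$$F(L)\lesssim B\ln S\left(\frac{L_*+k}{\alpha^2}+\frac{\sqrt{Sk}}\alpha\right).$$
When $k=0$, this uses $\sqrt{S^2\mathbf AL}\lesssim BL_*\ln S$. That inequality follows from $\sqrt{S^2\mathbf AL}\le S\mathbf AL$ if $L_*=L$, and from $L\le3B\ln S$ otherwise. Hence $T\gtrsim F(L)/\ln^4S$. ∎

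**Proof of Theorem 5.3(b).** Use Lemma B.2 with $Y=Y_0$, and give the spare arm advantage $5\alpha$. Since $\nu_0$ is a point mass, $\mathbb P_0$ describes a single instance $D_0$. On $D_0$, every pull of an ordinary arm is a mistake.

Under $\mathbb P_j$, every pull of an arm other than $j$ is a mistake. The hypothesis on the learner thus gives $\mathbb P_j(N_j(\infty)>n)\ge0.9$. By (15), $\mathbb P_0(N_j(\infty)\le n)\le0.2$ for every $j$.

By Markov's inequality, with probability at least $0.6$, at least $B/2$ ordinary arms of $D_0$ are pulled more than $n$ times. This gives at least $Bn/2\gtrsim S^{3/2}\mathbf AV^2/\epsilon^2$ mistakes. ∎
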